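# On Stationary Solutions for Robust Individualized Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized decision rules (IDRs) that protect the lower tail of the outcome can be estimated by minimizing a kernel-penalized smooth truncated loss built on the conditional value at risk (CVaR). This loss is non-convex. Its existing regret bounds concern global minimizers, whereas algorithms return stationary points. We study when the difference matters, for two treatments, bounded outcomes and known propensity scores.

For a strictly positive definite kernel, the objective has a single stationary point for every data set and every fixed CVaR cutoff if and only if all inverse Gram matrices are diagonally dominant. Every other such kernel has inconsistent local minimizers under some distribution. This includes every continuous one on a domain of dimension at least two.

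For the Gaussian kernel with a shrinking bandwidth, we nevertheless bound the regret of all stationary points at once. Suppose that the dimension is fixed and that the treatment contrast is Hölder continuous of order at most one and satisfies a margin condition. Up to logarithmic factors, all stationary points at the optimal cutoff are then minimax optimal exactly when the penalty parameter exceeds an explicit threshold. Global minimizers stay optimal below it, down to a penalty of $1/n$. A validated search over the cutoff attains the minimax CVaR regret, up to logarithmic factors, with polynomially many convex programs.

**Keywords and Phrases:** Conditional value at risk; Individualized decision rules; Maximum principle; Minimax regret; Non-convex optimization

## 1 Introduction

A treatment that is best on average can be a poor choice for the patients who fare worst. For this reason, Qi, Pang and Liu (2023) proposed to evaluate an individualized decision rule (IDR) by the conditional value at risk (CVaR) of its outcome, that is, by the mean of a lower tail. Their estimator replaces the indicator of following the rule by a smooth truncated loss. It adds a kernel penalty and optimizes jointly over a decision function and a cutoff.

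Their method comes with two guarantees. A difference-of-convex (DC) algorithm converges to a directional stationary point, and a global minimizer has small regret. These statements concern different objects, so together they do not bound the regret of the rule that is actually computed.

The difficulty is that a truncated loss is flat far from the decision boundary. An individual placed far on the wrong side contributes nothing to the gradient, however much harm results. Whether such a configuration can be stationary depends on the kernel and on the strength of the penalty. In this paper, we characterize the kernels that exclude it. For the Gaussian kernel, we find how much penalization makes it statistically harmless.

### 1.1 Related Literature

Truncated losses are used in $\psi$-learning (Shen et al., 2003), robust support vector machines (Wu and Liu, 2007) and residual weighted learning (Zhou et al., 2017). The last method uses the same loss as ours. Zhou et al. (2017) and Wang (2026) proved kernel regret bounds for global minimizers of such losses. Fan, Qi and Xu (2025) analyzed CVaR-optimal rules over classes of finite VC dimension, again for maximizers of the empirical criterion.

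Statistical results for stationary points are mainly parametric. Qi et al. (2022) showed that empirical stationary solutions approach population stationary solutions, which need not be optimal. Loh and Wainwright (2015) and Mei, Bai and Montanari (2018) used curvature conditions or correctly specified models. Diakonikolas et al. (2020) treated linear classifiers with bounded label noise and structured covariate distributions. We know of no earlier regret bound that covers all stationary points of a truncated-loss kernel method.

Several of our ideas come from analysis. When the penalty is a Dirichlet integral, the stationarity condition is the selection–migration equation of Fleming (1975). Brown and Hess (1990) proved uniqueness results for this equation with a concave nonlinearity, and the sufficiency part of Theorem 3.1 is a discrete counterpart. Our change of variables extends the square-root convexity used by Benguria, Brezis and Lieb (1981). The kernel condition appears, for another purpose, in Song, Zhang and Hickernell (2013). Theorem 3.3 rests on the classical fact that points in the plane have zero capacity.

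### 1.2 Main Contributions and Outline

We make three contributions, all for randomized studies with two treatments and bounded outcomes.

First, we prove a dichotomy for strictly positive definite kernels. If kernel interpolation never overshoots its data, the problem at each cutoff is strictly convex after a change of variables. Otherwise, under some fixed distribution, local minimizers with constant regret persist as the sample grows and the penalty vanishes. In two or more dimensions, every continuous kernel is of the second kind.

Second, for the Gaussian kernel on a cube, we prove a distribution-free regret bound for all approximate stationary points. Under Hölder and margin conditions, with margin exponent $\kappa$ and penalty $\lambda\ge1/n$, the worst stationary point pays an additional $(n\lambda)^{-(1+\kappa)}$. This term is sharp up to logarithms, and global minimizers do not pay it.

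Third, under the same conditions we find the minimax CVaR regret up to logarithms, and attain it without global optimization. The unknown cutoff adds a term $n^{-1/2}$ that no margin exponent removes.

Section 2 sets up the problem. Section 3 treats optimization and Section 4 treats regret. Section 5 gives extensions. Proofs are in the Appendix.

## 2 The CVaR Criterion and Its Surrogate

### 2.1 Notation and Basic Settings

We observe independent copies $(X_i,A_i,R_i)$, $i=1,\dots,n$, of covariates $X\in\mathcal X\subset\mathbb R^p$, a treatment $A\in\{-1,1\}$ and an outcome $R$. Larger outcomes are preferred.

**Assumption 2.1.** The potential outcomes satisfy $R(a)\in[0,1]$, $R=R(A)$ and $R(a)\perp A\mid X$. The propensity score is known, and $\pi(a\mid X)\ge\pi_0>0$.

Fix $\gamma\in(0,1)$ and put $U_\alpha(r)=\alpha-(\alpha-r)_+/\gamma$. The CVaR of an IDR $d:\mathcal X\to\{-1,1\}$ is
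$$M(d)=\max_{\alpha\in[0,1]}M(d,\alpha),\qquad M(d,\alpha)=\mathbf E\,U_\alpha(R(d)).$$
Its regret is $\operatorname{Reg}(d)=\sup_{d'}M(d')-M(d)$, where $d'$ ranges over all measurable rules. Define the contrast
$$\delta_\alpha(x)=\mathbf E[U_\alpha(R(1))-U_\alpha(R(-1))\mid X=x].$$
The rule $\operatorname{sign}\delta_\alpha$ maximizes $M(\cdot,\alpha)$, with the convention $\operatorname{sign}0=1$. An *optimal cutoff* $\alpha_0$ maximizes the continuous function $\alpha\mapsto M(\operatorname{sign}\delta_\alpha,\alpha)$. Since $M(d)\ge M(d,\alpha_0)$,
$$\operatorname{Reg}(d)\le\mathcal L_{\alpha_0}(d),\qquad \mathcal L_\alpha(d):=\mathbf E\big[|\delta_\alpha(X)|\,\mathbb I\{d(X)\ne\operatorname{sign}\delta_\alpha(X)\}\big].\tag{2.1}$$

### 2.2 Stationary Solutions

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ with $k(x,x)\le1$. The smooth truncated loss $S$ is the distribution function with density
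$$S'(u)=(1-|u|)_+.$$
For $\lambda>0$, Qi, Pang and Liu (2023) minimize
$$G_\alpha(f)=-\frac1n\sum_{i=1}^n\frac{S(A_if(X_i))}{\pi(A_i\mid X_i)}U_\alpha(R_i)+\frac\lambda2\|f\|^2\tag{2.2}$$
jointly over $f\in\mathcal H$ and $\alpha$, and report $\operatorname{sign}f$. For each $f$, some observed outcome is a minimizing cutoff (see their Proposition 3.1). We therefore take $\alpha\in[0,1]$.

Put $Y_i=A_iU_\alpha(R_i)/\pi(A_i\mid X_i)$ and $b=1/(\gamma\pi_0)$. Then $|Y_i|\le b$ and $\mathbf E[Y_i\mid X_i]=\delta_\alpha(X_i)$. Because $S(u)+S(-u)=1$,
$$G_\alpha(f)=-\frac1n\sum_iY_iS(f(X_i))+\frac\lambda2\|f\|^2+\text{a term free of }f,$$
$$\nabla G_\alpha(f)=\lambda f-\frac1n\sum_iY_iS'(f(X_i))\,k(X_i,\cdot).\tag{2.3}$$
We call $f$ *stationary at $\alpha$* if this gradient vanishes. The gradient is $b$-Lipschitz in $\alpha$.

### 2.3 The Role of the Cutoff

The cutoff is a separate source of non-convexity, and no choice of kernel removes it.

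**Example 2.1.** Let $X$ be constant with $k(X,X)>0$, and let $\pi=1/2$. Let $R(1)=1/2$. Let $R(-1)$ equal $0$ with probability $\gamma(1/2+\theta)$ and $1$ otherwise, where $|\theta|\le1/4$. The two treatments have CVaR $1/2$ and $1/2-\theta$, and
$$\delta_{1/2}=\frac14+\frac\theta2,\qquad\delta_1=\theta-\frac{1-\gamma}{2\gamma}.$$
Since $\delta_{1/2}>0$, the minimizer $f$ of $G_{1/2}$ has $S(f(X))\to1$ in probability as $n\to\infty$ and $\lambda\to0$. Almost all the weight in (2.2) then falls on the outcome $1/2$, so $1/2$ is the best cutoff for every function near $f$. Thus $(f,1/2)$ is a joint local minimizer with probability tending to one. When $\theta=-1/4$, its regret is $1/4$.

We therefore search over cutoffs explicitly and use local optimization only for $f$.

## 3 Statistical Estimation and Optimization

### 3.1 A DC Algorithm with a Cutoff Search

The loss $S$ is a difference of two convex functions with 1-Lipschitz derivatives. As in Qi, Pang and Liu (2023), this gives $G_\alpha=F-H+\lambda\|\cdot\|^2/2$. Here $F$ and $H$ are convex functions of the values $f(X_i)$, with $b$-Lipschitz gradients on $\mathcal H$. The DC iteration is
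$$f^{(v+1)}=\operatorname*{argmin}_{f\in\mathcal H}\Big\{F(f)-\langle\nabla H(f^{(v)}),f\rangle+\frac\lambda2\|f\|^2\Big\}.\tag{3.1}$$
It satisfies the following standard descent estimate.

**Proposition 3.1.** From any starting point,
$$\sum_{v\ge1}\|\nabla G_\alpha(f^{(v)})\|^2\le b^2\big(2b/\lambda+\|f^{(0)}\|^2\big).$$

**Algorithm 1.** Take independent training and validation samples, each of size $n$.

1. For each $\alpha\in\{0,1/n,\dots,1\}$, use the training sample to find any $f_\alpha$ with $\|\nabla G_\alpha(f_\alpha)\|\le1/n$.
2. Choose $\hat\alpha$ to maximize the validation average of $\mathbb I\{A=\operatorname{sign}f_\alpha(X)\}U_\alpha(R)/\pi(A\mid X)$.
3. Return $\hat d=\operatorname{sign}f_{\hat\alpha}$.

If $\lambda\ge1/n$ and the starting points have norms polynomial in $n$, then (3.1) completes Step 1 with polynomially many convex programs. Our guarantees do not depend on which solver or starting points are used.

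### 3.2 Kernels without Spurious Solutions

Let $x_1,\dots,x_m$ be the distinct observed covariates. Suppose their Gram matrix $K$ is invertible, and put $Q=K^{-1}$. Up to a constant, $G_\alpha$ has the form
$$G^y(f)=-\sum_{j}y_jS(f(x_j))+\frac\lambda2\|f\|^2,\qquad y_j=\frac1n\sum_{i:X_i=x_j}Y_i.\tag{3.2}$$
Call $Q$ *diagonally dominant* if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.

The data term in (3.2) is linear in $\sigma_j=S(f(x_j))$. The key observation is that diagonal dominance makes the penalty convex in the same variables.

**Proposition 3.2.** Let $Q$ be positive definite and diagonally dominant, and put $u_j=S^{-1}(\sigma_j)$. Then $\sigma\mapsto u^\top Qu$ is strictly convex on $(0,1)^m$.

**Theorem 3.1.** For an invertible Gram matrix $K$ and any $\lambda>0$, the following are equivalent.

(a) $K^{-1}$ is diagonally dominant.

(b) For every $y\in\mathbb R^m$, $G^y$ has exactly one stationary point.

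(c) For every $y\in\mathbb R^m$, every local minimizer of $G^y$ is global.

Condition (a) can be checked before any outcome is observed. To interpret it, add a point $x_0$. The minimum-norm interpolant of values $u_1,\dots,u_m$ takes the value $\sum_j\ell_ju_j$ at $x_0$, where
$$\ell=K^{-1}\big(k(x_j,x_0)\big)_{j=1}^m.\tag{3.3}$$
By block inversion, the row of $x_0$ in the enlarged inverse Gram matrix is a positive multiple of $(1,-\ell^\top)$. That row is dominant exactly when $\|\ell\|_1\le1$, that is, when the interpolant at $x_0$ never exceeds $\max_j|u_j|$ in absolute value.

Accordingly, we say that a strictly positive definite kernel satisfies the *maximum principle* if all its inverse Gram matrices are diagonally dominant.

**Theorem 3.2.** Let $k$ be strictly positive definite.

(i) Suppose $k$ satisfies the maximum principle. For every sample, cutoff and starting point, iteration (3.1) converges to the unique minimizer of $G_\alpha$. The best of the limits for $\alpha\in\{R_1,\dots,R_n\}$ is a global minimizer of the joint problem (2.2).

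(ii) Suppose it does not. Then there is a finitely supported distribution with the following property for every sequence $\lambda_n\to0$. With probability tending to one, the joint problem has a local minimizer with regret $1/2$, while all its global minimizers have regret $0$.

In case (i), every statistical guarantee for the global minimizer applies to the limit of the algorithm.

### 3.3 Which Kernels Satisfy the Maximum Principle

There are three natural examples.

- **The Laplace kernel $e^{-|x-x'|}$ on $\mathbb R$.** If the neighbors of $x_0$ are at distances $s$ and $t$, the nonzero weights in (3.3) are $\sinh t/\sinh(s+t)$ and $\sinh s/\sinh(s+t)$. Their sum is at most one. With a single neighbor, the weight is $e^{-s}$.
- **Graph kernels.** The matrix $Q$ is a graph Laplacian with nonnegative edge weights plus a positive diagonal matrix.
- **Tree kernels on $[0,1)^p$.** Let $k(x,x')=\sum_{l\ge0}w_l\,\mathbb I\{x,x'\text{ share a dyadic cube of level }l\}$, with positive weights summing to one. The Gram matrices are nonnegative and satisfy $K_{ij}\ge\min(K_{il},K_{lj})$ and $K_{ii}>K_{ij}$ for $j\ne i$. Such matrices have diagonally dominant inverses (Martínez, Michon and San Martín, 1994).

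Tree kernels work in every dimension, but they are discontinuous. This cannot be avoided.

**Theorem 3.3.** If $p\ge2$ and $\mathcal X\subset\mathbb R^p$ has nonempty interior, no continuous strictly positive definite kernel on $\mathcal X$ satisfies the maximum principle.

Thus Theorem 3.2(ii) applies to every multivariate Gaussian, Laplace or Matérn kernel with a fixed bandwidth.

## 4 Analysis of Statistical Convergence

We now take $\mathcal X=[0,1]^p$ and the Gaussian kernel $k(x,x')=\exp(-|x-x'|^2/h^2)$. Write
$$L=(\log n)^{p+1},\qquad r=h\sqrt{\log n}.$$
Positive constants $c$ and $C$ may depend on $p,\gamma,\pi_0$ and the parameters of Assumption 4.1 below, but not on $n,h,\lambda$ or the distribution. Expectations of suprema are outer expectations.

### 4.1 Excess Value Bound

Fix $\alpha$ and a version of $\delta=\delta_\alpha$ bounded by $b$. For $t\ge0$, let $\mathcal X_t$ be the set of $z$ such that either $\delta\ge t$ throughout $\{x\in\mathcal X:|x-z|<r\}$, or $\delta\le-t$ throughout that set.

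**Theorem 4.1.** Let $n\ge C$, $1/n\le h\le1$ and $\lambda\ge1/n$. With probability at least $1-1/n$, every $f$ with $\|\nabla G_\alpha(f)\|\le L/n$ satisfies both of the following.

(a) For every $t\ge CL/(n\lambda)$,
$$\mathcal L_\alpha(\operatorname{sign}f)\le\mathbf E\big[|\delta(X)|\,\mathbb I\{X\notin\mathcal X_t\}\big]+\frac{CL}{nh^pt}.$$

(b) If $\lambda\ge C\sqrt{L/n}$,
$$\mathcal L_\alpha(\operatorname{sign}f)\le\mathbf E\big[|\delta(X)|\,\mathbb I\{X\notin\mathcal X_0\}\big]+C\sqrt{\frac L{nh^p}}.$$

The theorem assumes neither smoothness of $\delta$ nor a covariate density. Its proof gives a statistical form of the maximum principle: on $\mathcal X_t$, no stationary point goes more than halfway to the flat region on the wrong side.

**Remark 4.1.** The proof uses only that the pairs $(X_i,Y_i)$ are independent and identically distributed with bounded $Y_i$. It therefore also covers binary classification, and residual weighted learning with a fixed bounded main-effect function, when there is no unpenalized intercept. Under the geometric noise condition of Steinwart and Scovel (2007) with exponent $q$, the first term in (b) is $O(r^{qp})$. Taking $h^p=n^{-1/(2q+1)}$ gives every stationary point the rate $n^{-q/(2q+1)}$, up to logarithms. The rate proved for global minimizers by Zhou et al. (2017) and Wang (2026) is $n^{-q/(3q+1)}$.

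### 4.2 Convergence Rate

Fix $\beta\in(0,1]$, $\kappa\ge0$ and a sufficiently large constant $C_0$.

**Assumption 4.1.** There is an optimal cutoff $\alpha_0$ such that, for all $x,x'$ and $t>0$,
$$|\delta_{\alpha_0}(x)-\delta_{\alpha_0}(x')|\le C_0|x-x'|^\beta,\qquad\mathbf P(|\delta_{\alpha_0}(X)|\le t)\le C_0t^\kappa.$$

Let $\mathcal P$ be the class of distributions satisfying Assumptions 2.1 and 4.1, and set
$$h=n^{-1/\{(2+\kappa)\beta+p\}},\qquad t_n=h^\beta,\qquad\rho_n=\max\Big\{t_n,\frac1{n\lambda}\Big\}.\tag{4.1}$$
We first fix the cutoff at $\alpha_0$, which isolates the effect of the loss.

**Theorem 4.2.** Let $h$ be as in (4.1), $n\ge C$ and $\lambda\ge1/n$. Then
$$c\,\rho_n^{1+\kappa}\le\sup_{P\in\mathcal P}\mathbf E\sup_{f:\nabla G_{\alpha_0}(f)=0}\operatorname{Reg}(\operatorname{sign}f)\le C(L\rho_n)^{1+\kappa}.\tag{4.2}$$
The lower bound holds even if $f$ is restricted to local minimizers. In contrast,
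$$c\,t_n^{1+\kappa}\le\sup_{P\in\mathcal P}\mathbf E\sup_{f\in\operatorname{argmin}G_{\alpha_0}}\operatorname{Reg}(\operatorname{sign}f)\le C(Lt_n)^{1+\kappa}.\tag{4.3}$$

Up to logarithms, the threshold is therefore
$$\lambda_n^*=\frac1{nt_n}.$$
At or above it, spurious solutions may exist, but all of them have the optimal rate. Below it, local and global minimizers have different rates. At $\lambda=1/n$, global minimizers are still optimal while the worst-case regret of local minimizers does not tend to zero. The choice $\lambda=n^{-1/2}$ is above the threshold for all $\beta$ and $\kappa$.

We now let the cutoff be unknown.

**Theorem 4.3.** Under the conditions of Theorem 4.2, the output of Algorithm 1 satisfies
$$\sup_{P\in\mathcal P}\mathbf E\operatorname{Reg}(\hat d)\le C\Big\{(L\rho_n)^{1+\kappa}+\sqrt{\log n/n}\Big\}.$$
Every estimator $\tilde d$ based on the same $2n$ observations satisfies
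$$\sup_{P\in\mathcal P}\mathbf E\operatorname{Reg}(\tilde d)\ge c\Big\{n^{-\frac{(1+\kappa)\beta}{(2+\kappa)\beta+p}}+n^{-1/2}\Big\}.$$
Hence Algorithm 1 is minimax optimal up to logarithms whenever $\lambda\ge\lambda_n^*$.

The first term is the classification rate of Audibert and Tsybakov (2007) when the covariate density is not bounded below. The second comes from comparing two distant cutoffs with nearly equal values. It dominates when $\kappa\beta>p$.

## 5 Discussion and Extensions

### 5.1 Two-sided Truncation and CVaR Constraints

Proposition 3.2 concerns only the penalty, so it extends to other criteria.

**Proposition 5.1.** Let $K^{-1}$ be diagonally dominant and let $J:[0,1]^m\to(-\infty,\infty]$ be convex. Then every local minimizer of
$$J\big(S(f(x_1)),\dots,S(f(x_m))\big)+\frac\lambda2\|f\|^2$$
that has a finite value is global.

This covers both programs proposed in Section 6 of Qi, Pang and Liu (2023). In their two-sided truncated mean, fixing the upper cutoff leaves a maximum of linear functions of $\sigma$. In their CVaR-constrained problem, fixing the cutoff leaves a linear constraint on $\sigma$. Under the maximum principle, each program therefore reduces to $n$ convex problems.

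### 5.2 Other Losses and Open Questions

Proposition 3.2 uses the concavity of $S'$ on $(-1,1)$, and this property matters. Replace $S$ by a smooth increasing loss with $S'(a)>0$ and $S'''(a)>0$ at some $a$, such as the logistic or normal distribution function. Take
$$Q=\begin{pmatrix}1+\epsilon&-1\\-1&1+\epsilon\end{pmatrix},\qquad u=(a+\Delta,a)^\top,\qquad y_j=\frac{\lambda(Qu)_j}{S'(u_j)}.$$
Then $u$ is stationary. At $\epsilon=0$, the Hessian has determinant $-\lambda^2\Delta^2S'''(a)/S'(a)+o(\Delta^2)$. So $u$ is a saddle point for small $\Delta$ and sufficiently small $\epsilon>0$, although $Q$ is diagonally dominant.

Our positive results do not cover linear rules. The constants in Section 4 depend on $p$, and the sharp rates assume $\beta\le1$. We do not know the threshold for Matérn kernels or for smoother contrasts.

## Appendix: Proofs

### A.1 Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Up to a constant, (3.1) minimizes a $\lambda$-strongly convex majorant of $G_\alpha$ that is exact at $f^{(v)}$. Each step therefore lowers $G_\alpha$ by at least $\lambda\|f^{(v+1)}-f^{(v)}\|^2/2$. The total decrease is at most $b+\lambda\|f^{(0)}\|^2/2$. Finally,
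$$\nabla G_\alpha(f^{(v+1)})=\nabla H(f^{(v)})-\nabla H(f^{(v+1)})$$
has norm at most $b\|f^{(v+1)}-f^{(v)}\|$. ∎

*Proof of Proposition 3.2.* Put $s_{ij}=\operatorname{sign}Q_{ij}$ and $d_i=Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge0$. Then
$$u^\top Qu=\sum_{i<j}|Q_{ij}|(u_i+s_{ij}u_j)^2+\sum_id_iu_i^2.\tag{A.1}$$
Move $\sigma$ along a line at constant nonzero velocity. The path $u$ is continuously differentiable and piecewise smooth. Write $g_i=S'(u_i)$, $g_i'=S''(u_i)$ and $\eta_i=\dot u_i/g_i$. Since $g_i\dot u_i$ is constant, $\ddot u_i=-(g_i'/g_i)\dot u_i^2$ outside finitely many times. For a constant coordinate we read this expression as zero.

Let $\Delta=u_i-u_j$. Concavity of $S'$ on $(-1,1)$ gives $g_j\le g_i-\Delta g_i'$ and $g_i\le g_j+\Delta g_j'$. The second derivative of $\Delta^2/2$ is therefore
$$\Big(1-\frac{\Delta g_i'}{g_i}\Big)\dot u_i^2-2\dot u_i\dot u_j+\Big(1+\frac{\Delta g_j'}{g_j}\Big)\dot u_j^2\ \ge\ g_ig_j(\eta_i-\eta_j)^2.$$
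Replacing $\sigma_j$ by $1-\sigma_j$ changes the sign of $u_j$. This gives the bound $g_ig_j(\eta_i+\eta_j)^2$ for $(u_i+u_j)^2/2$. Taking $u_j\equiv0$ gives the bound $g_i\eta_i^2$ for $u_i^2/2$.

Sum these bounds according to (A.1). The second derivative of $u^\top Qu/2$ is at least $(\min_ig_i)^2\,\eta^\top Q\eta>0$. ∎

### A.2 Theorems 3.1 and 3.2, and Proposition 5.1

The following lemma turns an overshoot into a local minimizer.

**Lemma A.1.** Let $\ell$ be as in (3.3), and put $s_j=\operatorname{sign}\ell_j$. Let $\epsilon\in(0,1)$ satisfy $(1-\epsilon)\|\ell\|_1>1$. Suppose that
$$s_jy_j\ge\lambda\,s^\top K^{-1}s/\epsilon^2,\qquad j=1,\dots,m.$$
Then there is an $f$ with $f(x_0)>1$ and $s_jf(x_j)\ge1-\epsilon$ for $j\ge1$. For every value of $y_0$, this $f$ is a local minimizer of (3.2) on the points $x_0,\dots,x_m$.

*Proof.* Omit the term of $x_0$. Up to a constant, what remains is
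$$\sum_{j\ge1}|y_j|S(-s_jf(x_j))+\frac\lambda2\|f\|^2.$$
It has a minimizer $f$ in the span of $k(x_1,\cdot),\dots,k(x_m,\cdot)$. The interpolant of $s$ has value $\lambda s^\top K^{-1}s/2$. Hence $S(-s_jf(x_j))\le\epsilon^2/2=S(\epsilon-1)$, which gives $s_jf(x_j)\ge1-\epsilon$.

It follows that $f(x_0)=\sum_j\ell_jf(x_j)\ge(1-\epsilon)\|\ell\|_1>1$. The omitted term is therefore constant near $f$. ∎

*Proof of Theorem 3.1.* A global minimizer exists by coercivity on the span of the $k(x_j,\cdot)$. So (b) implies (c).

Assume (a). By (2.3), a stationary $f$ lies in this span. Its values $u$ satisfy $\|f\|^2=u^\top Qu$ and $\lambda(Qu)_j=y_jS'(u_j)$.

Suppose that $\mu=\max_j|u_j|\ge1$, and let $I=\{i:|u_i|=\mu\}$. For $i\in I$ we have $(Qu)_i=0$, so
$$Q_{ii}\mu\le\sum_{j\ne i}|Q_{ij}||u_j|\le\mu\sum_{j\ne i}|Q_{ij}|\le Q_{ii}\mu.$$
Equality forces $Q_{ij}=0$ for $j\notin I$. Then $Q_{II}u_I=0$, which contradicts positive definiteness.

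Every stationary point thus has $u\in(-1,1)^m$. It corresponds to a critical point of $\sigma\mapsto-y^\top\sigma+\lambda u^\top Qu/2$ on $(0,1)^m$. By Proposition 3.2 there is at most one such point. This proves (b).

If (a) fails, label a non-dominant row $0$, so that $\|\ell\|_1>1$. Lemma A.1 gives a local minimizer with $S(f(x_0))=1$ that does not depend on $y_0$. For sufficiently negative $y_0$, it is worse than the zero function. So (c) fails. ∎

*Proof of Theorem 3.2.* (i) After the first step, the iterates lie in a bounded subset of a finite-dimensional space. Their gradients tend to zero by Proposition 3.1. Every limit point is therefore the unique stationary point of Theorem 3.1. The last claim holds because each $f$ has a minimizing cutoff among the $R_i$.

(ii) Choose $x_0,\dots,x_m$ with $\|\ell\|_1>1$. Put $s(x_j)=\operatorname{sign}\ell_j$ for $j\ge1$ and $s(x_0)=-1$. Give $x_0$ mass $\gamma/2$ and divide the rest equally among the other points. Let $\pi=1/2$ and $R=\mathbb I\{A=s(X)\}$.

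Because $R\in\{0,1\}$, we have $U_\alpha(R)=\alpha U_1(R)$. Hence $G_\alpha(f)=\alpha D_n(f)+\lambda_n\|f\|^2/2$ for a function $D_n$ free of $\alpha$. The support is finite, so uniformly in $f$,
$$D_n(f)=-1+\frac{e(f)}\gamma+o_P(1),\qquad e(f)=\mathbf E\,S(-s(X)f(X)).$$
The interpolant of $s$ has $e=0$, so the minimum of the joint problem tends to $-1$. Global minimizers must then have $e(f)\to0$. With probability tending to one, all their signs are correct.

At $\alpha=1$, each $s(x_j)y_j$ converges to a positive constant. With probability tending to one, Lemma A.1 therefore applies with a fixed small $\epsilon$ such that $\epsilon^2<\gamma/2$. The resulting $f$ has $e(f)<3\gamma/4$, so $D_n<0$ near $f$. For nearby $f'$ and every $\alpha$,
$$G_\alpha(f')\ge G_1(f')\ge G_1(f).$$
Thus $(f,1)$ is a joint local minimizer. Its rule errs only at $x_0$ and has CVaR $1/2$, while the optimum is $1$. ∎

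*Proof of Proposition 5.1.* A local minimizer lies in the span of the $k(x_j,\cdot)$, and has $(Qu)_j=0$ whenever $|u_j|>1$. The argument for Theorem 3.1 then gives $u\in[-1,1]^m$.

On this cube, $u\mapsto\sigma$ is a homeomorphism. The objective is convex in $\sigma$ by Proposition 3.2 and continuity of the penalty. So the local minimizer is optimal over the cube. Clipping any other $u$ to the cube preserves $\sigma$ and, by (A.1), does not increase the penalty. ∎

### A.3 Theorem 3.3

Suppose that $k$ satisfies the maximum principle. For a finite set $Z$ and any function $f$, put $E_Z(f)=f_Z^\top K_Z^{-1}f_Z$. This is the squared norm of the minimum-norm interpolant. Hence $E_Z(f)\ge\max_{z\in Z}f(z)^2$, and $E_Z(f)\le\|f\|^2$ when $f\in\mathcal H$.

By (A.1), $E_Z(f)$ is a nonnegative combination of terms $(f(z)\pm f(z'))^2$ and $f(z)^2$. For an odd $\Lambda$-Lipschitz function $T$, it follows that
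$$E_Z\big(T(f_1,\dots,f_q)\big)\le\Lambda^2\sum_iE_Z(f_i).\tag{A.2}$$

*Step 1: two functions of bounded energy whose joint range contains a square.* Choose an interior point $z_1$ and a closed two-dimensional square $\Omega\subset\mathcal X$ on which $k(z_1,\cdot)>0$. By strict positive definiteness, the functions $k(z,\cdot)$ separate points. By compactness, finitely many of them form a map
$$\Phi=(k(z_1,\cdot),\dots,k(z_q,\cdot))$$
under which opposite sides of $\Omega$ have disjoint images.

Let $\Gamma=\Phi(\text{right side})\cup-\Phi(\text{left side})$. The first coordinate of $\Phi$ is positive on $\Omega$, so the compact sets $\Gamma$ and $-\Gamma$ are disjoint. The function
$$T(a)=\frac{\operatorname{dist}(a,-\Gamma)-\operatorname{dist}(a,\Gamma)}{\operatorname{dist}(\Gamma,-\Gamma)}$$
is odd and Lipschitz. The function $v_1=T\circ\Phi$ is at least $1$ on the right side and at most $-1$ on the left side. Construct $v_2$ in the same way from the other two sides.

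By the Poincaré–Miranda theorem, the range of $V=(v_1,v_2)$ contains $[-1,1]^2$. By (A.2), $E_Z(v_1)+E_Z(v_2)\le B$ for a constant $B$ free of $Z$.

*Step 2: a peak of arbitrarily small energy.* For $0<\epsilon<1/4$, define on $\mathbb R^2$
$$g(a)=\min\Big\{1,\frac{\log_+(1/(4|a|))}{\log(1/(4\epsilon))}\Big\},\qquad\text{so that}\qquad\int|\nabla g|^2=\frac{2\pi}{\log(1/(4\epsilon))}.$$
The function $g_w(a)=g(a-w)-g(a+w)$ is odd in $a$. Integrating the gradient along segments gives
$$\int_{\mathbb R^2}\{g_w(a)-g_w(a')\}^2\,dw\le4|a-a'|^2\int|\nabla g|^2.\tag{A.3}$$

Choose a finite $Z$ such that every $w\in[1/2,1]^2$ is within $\epsilon$ of $V(Z)$. For each such $w$, the function $g_w\circ V$ equals $1$ somewhere on $Z$. Hence $E_Z(g_w\circ V)\ge1$. Apply (A.3) to each term of (A.1), using oddness for the sums and the single squares. This yields
$$\frac14\le\int E_Z(g_w\circ V)\,dw\le\frac{8\pi B}{\log(1/(4\epsilon))}.$$
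Letting $\epsilon\to0$ gives a contradiction. ∎

### A.4 Theorem 4.1

We use a local form of the familiar entropy bound for Gaussian kernels (Zhou, 2002).

**Lemma A.2.** For each $z\in\mathcal X$, the class $\{f:\|f\|\le n^2\}$ has a uniform $2/n$-cover on $\{x\in\mathcal X:|x-z|\le r\}$ of cardinality at most $e^{CL}$.

*Proof.* Put $a=(x-z)/h$. The functions $e_\nu(a)=e^{-|a|^2}(2^{|\nu|}/\nu!)^{1/2}a^\nu$, indexed by multi-indices $\nu$, form a feature map for $k$. Thus $f=\sum_\nu\theta_\nu e_\nu$ with $\|\theta\|_2=\|f\|$.

Let $D=\lceil10\log n\rceil$. When $|a|^2\le\log n$,
$$\sum_{|\nu|>D}e_\nu(a)^2=\mathbf P\{\operatorname{Poisson}(2|a|^2)>D\}\le e^{2(e-1)|a|^2-D}\le n^{-6}.$$
Truncating at degree $D$ therefore changes $f$ by at most $1/n$. The remaining coefficients lie in a ball of radius $n^2$ and dimension at most $(D+1)^p$. A Euclidean $1/n$-net of this ball gives the cover. ∎

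*Proof of Theorem 4.1.* By (2.3), every $f$ under consideration has $\|f\|\le(b+L/n)/\lambda\le n^2$. Define
$$\varphi_{f,z}(x)=S'(f(x))\,k(x,z)\in[0,1].$$

*Step 1: uniform concentration.* The function $S'$ is 1-Lipschitz. The kernel is $n$-Lipschitz in $z$, and it is at most $1/n$ when $|x-z|\ge r$. Take an $n^{-2}$-net of centers $z$ and apply Lemma A.2 at each. This gives a uniform $3/n$-cover of all the $\varphi_{f,z}$ by at most $e^{CL}$ functions with values in $[0,1]$.

For such a function, $\operatorname{Var}(Y\varphi(X))\le b^2\mathbf E\varphi$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$\Big|\frac1n\sum_iY_i\varphi(X_i)-\mathbf E[\delta\varphi]\Big|\le C\Big(\sqrt{\frac{L\,\mathbf E\varphi}n}+\frac Ln\Big)\tag{A.4}$$
for all $\varphi=\varphi_{f,z}$. Here and below, $f$ is held fixed in expectations over $X$.

*Step 2: a pointwise inequality.* We may assume $t\le b$, since otherwise $\mathcal X_t$ is empty. In case (b), put $t=0$. Let $z\in\mathcal X_t$ have $\delta(z)\ne0$, and put $s=\operatorname{sign}\delta(z)$ and $\varphi=\varphi_{f,z}$.

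Within distance $r$ of $z$ we have $s\delta\ge t$, and elsewhere $\varphi\le1/n$. Therefore
$$s\,\mathbf E[\delta\varphi]\ge\mathbf E[|\delta|\varphi]-\frac{2b}n,\qquad t\,\mathbf E\varphi\le\mathbf E[|\delta|\varphi]+\frac bn.$$
Evaluate (2.3) at $z$, use $|\nabla G_\alpha(f)(z)|\le L/n$, and apply (A.4). We obtain
$$s\lambda f(z)\ge\tfrac12\mathbf E[|\delta|\varphi_{f,z}]-\eta(z),\tag{A.5}$$
where
$$\eta(z)=\frac{CL}{nt}\ \text{ in case (a)},\qquad\eta(z)=C\Big(\sqrt{\frac{L\,\mathbf Ek(X,z)}n}+\frac Ln\Big)\ \text{ in case (b)}.$$
In case (a) we used $C\sqrt{L\,\mathbf E\varphi/n}\le t\,\mathbf E\varphi/2+C^2L/(2nt)$. In both cases the hypothesis gives $\eta(z)\le\lambda/2$. Hence $sf(z)\ge-1/2$.

*Step 3: summing the errors.* Let $W$ be the set of $z\in\mathcal X_t$ with $\delta(z)\ne0$ and $\operatorname{sign}f(z)\ne\operatorname{sign}\delta(z)$. By Step 2, $|f|\le1/2$ on $W$, so $S'(f)\ge1/2$ there.

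Partition $\mathcal X$ into $N\le Ch^{-p}$ congruent cubes of diameter at most $h$. In each cube $B$ that meets $W$, choose $z_B\in B\cap W$. Then $\varphi_{f,z_B}\ge1/(2e)$ on $B\cap W$, and the left side of (A.5) is nonpositive at $z_B$. Thus
$$\mathbf E\big[|\delta(X)|\,\mathbb I\{X\in B\cap W\}\big]\le4e\,\eta(z_B).$$
Summing over the cubes proves (a).

For (b), note that $\sum_Bk(x,z_B)\le C$ for all $x$. By the Cauchy–Schwarz inequality, $\sum_B\eta(z_B)\le C(\sqrt{NL/n}+NL/n)$. This proves (b) when $NL\le n$, and otherwise (b) is trivial. ∎

### A.5 Theorem 4.2

Write $\delta=\delta_{\alpha_0}$. By (4.1), $nh^pt_n^{2+\kappa}=1$ and $r^\beta\le Lt_n$. Regret is at most one, so events of probability $1/n$ do not affect the bounds.

**Upper bound in (4.2).** Apply Theorem 4.1(a) with $t=CL\rho_n$. By Hölder continuity, $\mathcal X_t$ contains every $z$ with $|\delta(z)|\ge t+C_0r^\beta$. The margin condition bounds the first term by $Ct^{1+\kappa}$. The second term is $CLt_n^{2+\kappa}/t\le Ct^{1+\kappa}$. Now use (2.1). This argument covers every $f$ with $\|\nabla G_{\alpha_0}(f)\|\le L/n$.

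**Upper bound in (4.3).** For $\lambda\ge\lambda_n^*$ this follows from (4.2). Let $\lambda<\lambda_n^*=h^pt_n^{1+\kappa}$, and put $t=Lt_n$. Define
$$\psi_f=Y\{\mathbb I(\delta(X)\ge0)-S(f(X))\},\qquad\mathcal E(f)=\mathbf E\psi_f.$$
Then $\mathcal E(f)\ge\mathcal L_{\alpha_0}(\operatorname{sign}f)/2$. Splitting according to whether $|\delta|>t$ gives $\mathbf E\psi_f^2\le b^2\{\mathcal E(f)/t+C_0t^\kappa\}$.

Apply Lemma A.2 on each of the $N$ cubes above. This gives a uniform $2/n$-cover of $\{\|f\|\le n^2\}$ on $\mathcal X$, with log-cardinality $CNL\le Cnt^{2+\kappa}$. By Bernstein's inequality, with probability at least $1-1/n$, every $f$ in this ball satisfies
$$\Big|\frac1n\sum_i\psi_f(X_i,Y_i)-\mathcal E(f)\Big|\le\frac12\mathcal E(f)+Ct^{1+\kappa}.\tag{A.6}$$

Extend $\delta$ to $\mathbb R^p$ with the same Hölder constant, and set
$$f^\circ(x)=2(\sqrt\pi h)^{-p}\int_{[-1,2]^p}k(x,z)\operatorname{sign}\delta(z)\,dz.$$
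Then $\|f^\circ\|^2\le Ch^{-p}$. If $|\delta(x)|>C_0r^\beta$, the sign is constant within distance $r$ of $x$. For large $n$, that ball carries at least $3/4$ of the Gaussian mass, so $f^\circ(x)\operatorname{sign}\delta(x)\ge1$. It follows that $\mathcal E(f^\circ)\le Ct^{1+\kappa}$.

A global minimizer $\hat f$ has norm at most $n^2$, and $G_{\alpha_0}(\hat f)\le G_{\alpha_0}(f^\circ)$. By (A.6),
$$\mathcal E(\hat f)\le3\mathcal E(f^\circ)+\lambda\|f^\circ\|^2+Ct^{1+\kappa}\le Ct^{1+\kappa}.$$

**A family for the lower bounds.** For a function $g$ with $|g|\le1/2$, let $\pi=1/2$, $R\in\{0,1\}$ and
$$\mathbf P(R=0\mid X=x,A=a)=\frac\gamma2\{1-ag(x)\}.$$
Every rule has $\mathbf P(R(d)=0)<\gamma$. Therefore $\alpha_0=1$, $\delta=g$ and $\operatorname{Reg}(d)=\mathcal L_1(d)$. We specify $g$ on finite sets below, and extend it with the same Hölder constant and bound. Let $\mathbf 1=(1,\dots,1)$.

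**The bound $ct_n^{1+\kappa}$ for every estimator.** Take $N'\asymp h^{-p}$ points of $[0,1/2]^p$ that are $h$-separated. With $t=c_1t_n$, give each point mass $t^\kappa/(2N')$ and a value $g=\pm t$. Put the remaining mass at $\mathbf 1$, with $g(\mathbf 1)=1/2$. All these distributions belong to $\mathcal P$.

Changing one sign gives a Kullback–Leibler divergence of at most $Cnt^{2+\kappa}/N'\le Cc_1^{2+\kappa}$, for up to $2n$ observations. Each wrong sign costs $t^{1+\kappa}/(2N')$. For small $c_1$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives worst-case regret at least $ct_n^{1+\kappa}$. This proves the lower bound in (4.3), and the one in (4.2) when $\lambda\ge\lambda_n^*$.

**The lower bound in (4.2) for $\lambda<\lambda_n^*$.** Put $v=n\lambda\in[1,1/t_n]$. With $e_1$ the first coordinate vector, take
$$x_0=e_1/4,\qquad x_1=x_0-he_1/2,\qquad x_2=x_0+he_1/2,\qquad x_3=\mathbf 1.$$
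As $h\to0$, the weights (3.3) tend to $(\ell^*,\ell^*,0)$, where
$$2\ell^*=\frac{2e^{-1/4}}{1+e^{-1}}>1.13.$$
Also $s^\top K^{-1}s\to1+2/(1+e^{-1})<3$. For large $n$, Lemma A.1 with $\epsilon=0.1$ therefore applies on the event
$$y_1\ge300\lambda,\qquad y_2\ge300\lambda,\qquad s_3y_3\ge300\lambda.\tag{A.7}$$

Let $a$ be a large constant and put $t=1/(av)$. Set $g=-t$ at $x_0,x_1,x_2$ and $g(x_3)=s_3/2$. Give $x_0$ mass $t^\kappa/4$, give $x_1$ and $x_2$ mass $av^2/n$ each, and put the rest at $x_3$. Since $v^{2+\kappa}\le nh^p=o(n)$, the first three points have total mass at most $t^\kappa/2$ for large $n$. So this distribution belongs to $\mathcal P$.

By Chebyshev's inequality, the sample counts at $x_1$ and $x_2$ both lie in $[av^2/2,2av^2]$ with probability at least $1-8/a$. Condition on such covariates. Then $ny_1$ and $ny_2$ are independent sums of bounded variables, each summand having mean $-t$ and variance at least one. Each sum has mean at least $-2v$ and standard deviation at least $v\sqrt{a/2}$. For large $a$, the Berry–Esseen theorem shows that each exceeds $300v$ with probability at least $1/3$.

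The last condition in (A.7) holds with probability tending to one, because $\mathbf E[s_3y_3]\ge1/4$ and $\lambda<\lambda_n^*\to0$. Hence (A.7) has probability at least $1/10$ for large $a$ and $n$.

On this event there is a local minimizer with $f(x_0)>1$, although $\delta(x_0)=-t$. Its regret is at least $t^{1+\kappa}/4\ge c(n\lambda)^{-(1+\kappa)}$. ∎

### A.6 Theorem 4.3

Choose a grid point $\alpha^*$ within $1/n$ of $\alpha_0$, and put $d^*=\operatorname{sign}f_{\alpha^*}$. Then
$$\|\nabla G_{\alpha_0}(f_{\alpha^*})\|\le(1+b)/n\le L/n.$$
The first part of Section A.5 gives $\mathbf E\mathcal L_{\alpha_0}(d^*)\le C(L\rho_n)^{1+\kappa}$.

Let $\Delta_n$ be the largest error of the $n+1$ validation averages. Hoeffding's inequality, applied conditionally on the candidates, gives $\mathbf E\Delta_n\le C\sqrt{\log n/n}$. Since $M(d,\cdot)$ is $1/\gamma$-Lipschitz,
$$M(\hat d)\ge M(\hat d,\hat\alpha)\ge M(d^*,\alpha^*)-2\Delta_n\ge\sup_dM(d)-\mathcal L_{\alpha_0}(d^*)-\frac1{\gamma n}-2\Delta_n.$$
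This proves the upper bound.

The first term of the lower bound was proved in Section A.5. For the second, take Example 2.1 with $\theta=\pm c_2n^{-1/2}$. When $\theta>0$, the optimal cutoff is $1/2$ and the contrast is at least $1/4$. When $\theta<0$, the optimal cutoff is $1$ and the contrast is at most $-(1-\gamma)/(2\gamma)$. Both distributions belong to $\mathcal P$ when $C_0$ is sufficiently large.

They have opposite optimal treatments, and the wrong treatment costs $|\theta|$. The Kullback–Leibler divergence between the two samples is at most $Cc_2^2$. For small $c_2$, Pinsker's inequality shows that every estimator errs with probability at least $1/4$ under one of them. ∎
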